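# A Short Proof of the Convex Hull Theorem for Two-Term Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonami, Conforti, Cornuéjols, Molinaro and Zambelli described by explicit inequalities the closed convex hull of a two-term disjunction on a polyhedron, when both terms are feasible. We give a simpler proof of their theorem. Once the point to be separated is placed at the origin, the proof consists of one application of the Farkas–Carathéodory lemma in the original space and a rank count.

**Keywords:** two-term disjunction, convex hull, Farkas' lemma, minimal dependence, separation

## 1 Introduction

Let $P=\{x\in\mathbb R^n: Ax\le b\}$, where $A$ has rows $a^1,\dots,a^m$. A disjunction $c^1x\le d_1\ \vee\ c^2x\le d_2$ selects from $P$ the two pieces $P_j=\{x\in P: c^jx\le d_j\}$, $j=1,2$. Throughout, we assume that both pieces are nonempty, and we write $Q=\overline{\operatorname{conv}}(P_1\cup P_2)$. The purpose of this note is to give a short proof of the inequality description of $Q$ found by Bonami, Conforti, Cornuéjols, Molinaro and Zambelli [4].

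We begin with their inequalities, whose validity is the easy half of the result. The vectors $w^+$ and $w^-$ are the componentwise positive and negative parts of $w$, so that $w=w^+-w^-$.

**Lemma 1** ([4])**.** *If $w\in\mathbb R^m$ and $u_0,v_0\ge0$ satisfy $wA+u_0c^1-v_0c^2=0$, then every $x\in Q$ satisfies*
$$(w^+A+u_0c^1)x\le\max\{w^+b+u_0d_1,\ w^-b+v_0d_2\}.\tag{1}$$

*Proof.* As $w^+A+u_0c^1=w^-A+v_0c^2$, inequality (1) says that
$$w^+(b-Ax)+u_0(d_1-c^1x)\ge0\quad\text{or}\quad w^-(b-Ax)+v_0(d_2-c^2x)\ge0.\tag{2}$$
The first alternative holds on $P_1$ and the second on $P_2$. The solution set of (1) is closed and convex, so it contains $Q$. $\square$

A finite family of vectors, counted with repetitions, is *minimally dependent* if it is linearly dependent and becomes independent when any one member is deleted. Following [4], we denote by $\mathcal W^a$ the set of triples $(w,u_0,v_0)$ for which

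1. $u_0>0$ and $v_0>0$,
2. $\sum_i w_ia^i+u_0c^1-v_0c^2=0$,
3. the family formed by $c^1$, $c^2$ and the $a^i$ with $w_i\ne0$ is minimally dependent.

The set $\mathcal W^b$ is defined by the same conditions, with the augmented vectors $(a^i,b_i)$ and $(c^j,d_j)$ in place of $a^i$ and $c^j$.

**Theorem 2** ([4])**.** *Suppose that $P_1$ and $P_2$ are nonempty. A point of $P$ belongs to $Q$ if and only if it satisfies (1) for all $(w,u_0,v_0)\in\mathcal W^a\cup\mathcal W^b$.*

A minimally dependent family has a unique nontrivial linear relation up to scaling, so the theorem also shows that $Q$ is a polyhedron. We do not need the conventions of [4] that $c^1,c^2\neq0$ and that $(c^1,d_1)$ is not a multiple of $(c^2,d_2)$.

The only earlier proof of Theorem 2 that we know is the original one. It first treats cones, by characterizing the extreme rays of the cone of all valid inequalities and their multipliers. It then homogenizes $P$, shows that homogenization preserves validity, and translates the right-hand sides and the minimally dependent sets back to the original space. The proof below needs no separate theorem for cones, no characterization of extreme rays, and no passage to and from a homogenized hull. We ask whether some line through a given point meets $P_1$ on one side and $P_2$ on the other, where one of the two meetings may be at infinity. This is a linear condition on the direction of the line. If it fails, a basic Farkas certificate gives a member of $\mathcal W^a\cup\mathcal W^b$ that cuts off the point.

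The closest earlier arguments concern split disjunctions, for which Theorem 2 is due to Conforti, Wolsey and Zambelli [6]. Bonami [3] tests membership in a split hull by a linear program in the original space and reads cuts from its dual bases; see also [5, Section 5.1]. We follow this plan. The additional observation is that the weights of the two terms, which for a split are fixed by the point, can in general be taken to be linear functions of the direction. Also for splits, Dash, Günlük and Raack [7] gave a short proof of the reduction to linearly independent constraints due to Andersen, Cornuéjols and Li [1]. That reduction does not carry over to arbitrary two-term disjunctions [1, 8]. Finally, system (3) below is a reduced form of the cut-generating system of Balas [2] with the violation fixed at one. This normalization comes from reverse polarity [2, 10]. None of these results is used in the proof.

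## 2 The Normalized Case

In this section we suppose that
$$b\ge0,\qquad d_1=d_2=-1,$$
and the point to be separated is the origin. We rely on two standard facts. The first is Farkas' lemma with Carathéodory's refinement [9, Theorem 7.1].

**Fact 3.** *Let $M$ be a real matrix and $g$ a row vector. If $gr\le0$ whenever $Mr\le0$, then $g$ is a nonnegative combination of linearly independent rows of $M$.*

**Fact 4.** *If $\ell$ vectors have rank at least $\ell-1$ and satisfy a linear relation with no zero coefficient, then they are minimally dependent.*

Indeed, the relation shows that deleting any one vector leaves the span unchanged, so the remaining $\ell-1$ vectors are independent.

We will apply Fact 3 to $g=c^2-c^1$ and
$$M=\begin{pmatrix}A+bc^1\\ c^1\\ -(A+bc^2)\\ -c^2\end{pmatrix},$$
where $A+bc^j$ is the matrix with rows $a^i+b_ic^j$. Writing $g$ as a nonnegative combination of the rows of $M$ means finding $u,v\in\mathbb R^m$ and $p,q\in\mathbb R$ with
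$$u(A+bc^1)+pc^1-v(A+bc^2)-qc^2=c^2-c^1,\qquad u,v,p,q\ge0.\tag{3}$$
A solution *uses* the rows of $M$ that have a positive coefficient. It is *basic* if these rows are linearly independent.

**Lemma 5.** *If $0\notin Q$, then (3) has a basic solution.*

*Proof.* Otherwise, Fact 3 gives a vector $r$ with $Mr\le0$ and $(c^2-c^1)r>0$. In terms of $\lambda_1=-c^1r$ and $\lambda_2=c^2r$, these conditions read
$$Ar\le\lambda_1b,\qquad -Ar\le\lambda_2b,\qquad \lambda_1,\lambda_2\ge0,\qquad\lambda_1+\lambda_2>0.$$
Choose $x^1\in P_1$ and $x^2\in P_2$. For every $t>0$, substitution in the constraints gives
$$\frac{x^1+tr}{1+t\lambda_1}\in P_1,\qquad \frac{x^2-tr}{1+t\lambda_2}\in P_2.$$
Averaging these two points with weights proportional to their denominators, we obtain
$$\frac{x^1+x^2}{2+t(\lambda_1+\lambda_2)}\in Q.$$
Letting $t\to\infty$ yields $0\in Q$, a contradiction. $\square$

**Lemma 6.** *Given a solution of (3), put*
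$$w=u-v,\qquad u_0=1+p+ub,\qquad v_0=1+q+vb.$$
*Then $u_0,v_0>0$, $wA+u_0c^1-v_0c^2=0$, and the origin violates (1). If the solution is basic, then $(w,u_0,v_0)\in\mathcal W^a\cup\mathcal W^b$.*

*Proof.* Since $b\ge0$, we have $u_0,v_0\ge1$. Collecting terms in (3) gives $wA+u_0c^1-v_0c^2=0$. From $w^+\le u$ and $w^-\le v$ we get $w^+b-u_0\le-1$ and $w^-b-v_0\le-1$, so the origin violates (1).

Now let the solution be basic, and put $S=\{i:w_i\ne0\}$ and $k=|S|$. For each $i\in S$, at least one of $u_i,v_i$ is positive, so we may choose a used row among $a^i+b_ic^1$ and $-(a^i+b_ic^2)$.

*Case $p\ne q$.* One of the rows $c^1,-c^2$ is used as well. Together with the $k$ chosen rows, it gives $k+1$ independent vectors in the span of the $k+2$ vectors $c^1$, $c^2$, $a^i$ $(i\in S)$. By Fact 4, $(w,u_0,v_0)\in\mathcal W^a$.

*Case $p=q$.* Here $wb-u_0+v_0=q-p=0$, so the relation extends to the augmented vectors:
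$$\sum_{i\in S}w_i(a^i,b_i)+u_0(c^1,-1)-v_0(c^2,-1)=0.$$
Because $(a^i+b_ic^j,0)=(a^i,b_i)+b_i(c^j,-1)$, the span of these $k+2$ vectors contains the $k$ chosen rows, each extended by a zero. Adjoining $(c^1,-1)$ to these extended rows gives $k+1$ independent vectors in the span. By Fact 4, $(w,u_0,v_0)\in\mathcal W^b$. $\square$

## 3 The General Case

Only a translation and a scaling remain.

*Proof of Theorem 2.* By Lemma 1, it suffices to cut off a given point $\bar x\in P\setminus Q$. Since $\bar x$ lies in neither $P_1$ nor $P_2$, both numbers $\gamma_j=c^j\bar x-d_j$ are positive. Put
$$\bar b=b-A\bar x\ge0,\qquad \bar c^j=c^j/\gamma_j\quad(j=1,2).\tag{4}$$
In the variable $y=x-\bar x$, the polyhedron is $Ay\le\bar b$, the disjunction is $\bar c^1y\le-1\ \vee\ \bar c^2y\le-1$, and $\bar x$ is the origin. Let $(w,u_0,v_0)$ be the triple that Lemmas 5 and 6 provide for these data.

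The invertible linear map $(a,\beta)\mapsto(a,\beta-a\bar x)$ takes $(a^i,b_i)$ to $(a^i,\bar b_i)$ and $(c^j,d_j)$ to $\gamma_j(\bar c^j,-1)$. Thus, with or without augmentation, the old and new vectors satisfy the same linear relations up to the factors $\gamma_j$. Hence $(w,u_0/\gamma_1,v_0/\gamma_2)$ lies in $\mathcal W^a\cup\mathcal W^b$ for the original data. For this triple and $x=\bar x$, the two expressions in (2) equal $w^+\bar b-u_0$ and $w^-\bar b-v_0$. Both are negative by Lemma 6, so $\bar x$ violates (1). $\square$

## 4 Split Disjunctions and Separation

We close by stating the separation procedure contained in the proof and comparing it with that of Bonami [3].

**Corollary 7.** *Suppose that $P_1$ and $P_2$ are nonempty, and let $\bar x\in P\setminus(P_1\cup P_2)$. Write system (3), which has $n$ equations and $2m+2$ nonnegative variables, for the data (4). This system is feasible if and only if $\bar x\notin Q$. Each of its basic solutions yields an inequality of Theorem 2 violated by $\bar x$.*

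*Proof.* If $\bar x\notin Q$, the system is feasible by Lemma 5. Conversely, by Lemmas 6 and 1, any solution gives a valid inequality for $Q$ that $\bar x$ violates. The argument of Section 3 applies to every basic solution, which proves the last assertion. $\square$

Consider now a split disjunction $\pi x\le\pi_0\ \vee\ \pi x\ge\pi_0+1$ and a point $\bar x\in P$ with $f=\pi\bar x-\pi_0\in(0,1)$. Then $\bar c^1=\pi/f$ and $\bar c^2=-\pi/(1-f)$. A direction $r$ as in the proof of Lemma 5 has $\pi r<0$. Scaling it so that $\pi r=-f(1-f)$ fixes the weights at $\lambda_1=1-f$ and $\lambda_2=f$. In terms of $z=f\bar x-r$, the conditions on $r$ become
$$0\le fb-Az\le b-A\bar x,\qquad \pi z=f(\pi_0+1).$$
Up to notation, this is the membership system of [3, Proposition 2], with its constraint on $\pi z$ taken at equality. The system $Mr\le0$, $gr>0$ therefore extends that test to two-term disjunctions in which the weights are not known in advance.

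## References

[1] Kent Andersen, Gérard Cornuéjols and Yanjun Li, Split closure and intersection cuts, *Mathematical Programming* 102 (2005) 457–493.

[2] Egon Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics* 89 (1998) 3–44.

[3] Pierre Bonami, On optimizing over lift-and-project closures, *Mathematical Programming Computation* 4 (2012) 151–179. Numbering as in arXiv:1010.5412.

[4] Pierre Bonami, Michele Conforti, Gérard Cornuéjols, Marco Molinaro and Giacomo Zambelli, Cutting planes from two-term disjunctions, *Operations Research Letters* 41 (2013) 442–444.

[5] Michele Conforti, Gérard Cornuéjols and Giacomo Zambelli, *Integer Programming*, Springer (2014).

[6] Michele Conforti, Laurence Wolsey and Giacomo Zambelli, Split, MIR and Gomory inequalities, manuscript (2012), as cited in [4].

[7] Sanjeeb Dash, Oktay Günlük and Christian Raack, A note on the MIR closure and basic relaxations of polyhedra, *Operations Research Letters* 39 (2011) 198–199.

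[8] Tamás Kis, Lift-and-project for general two-term disjunctions, *Discrete Optimization* 12 (2014) 98–114.

[9] Alexander Schrijver, *Theory of Linear and Integer Programming*, Wiley (1986).

[10] Thiago Serra, Reformulating the disjunctive cut generating linear program, *Annals of Operations Research* 295 (2020) 363–384.
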